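# QUANTUM SPEEDUPS IN CONSISTENT ENERGY ESTIMATION VIA NON-COMMUTING ROUNDING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Many quantum algorithms need energy estimates that are *consistent*, meaning that the estimator acts as one fixed projective measurement on all input states. For a Hamiltonian of dimension $n$ and precision $\delta$, the random shift of Ta-Shma (2013) achieves this with $\widetilde O(n/\delta)$ queries. We ask what consistency costs if the measurement may belong to any Hamiltonian within distance $\delta$ of the input. For a single energy threshold, the answer is $\widetilde\Theta(\sqrt n/\delta)$. The whole spectrum can be rounded with $\widetilde O(\sqrt n/\delta^{1.5})$ queries, which is optimal in $n$ up to logarithms. If the density of states is bounded below, the numbers of queries and gates become *polylogarithmic* in $n$. These speedups require rotating eigenvectors: any rounding that commutes with the input needs $\widetilde\Omega(n/\delta)$ queries, even for diagonal Hamiltonians. Our algorithm places a random reflection in a feedback loop, and our lower bound rests on an index formula.

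## 1 INTRODUCTION

Energy estimation takes a state and a Hamiltonian $H$, and writes an approximate eigenvalue into a second register. Together with amplitude estimation, it underlies quantum algorithms for linear algebra, Gibbs sampling and optimization. Precision $\delta$ costs $\widetilde O(1/\delta)$ queries in any dimension $n$. The output, however, is a superposition of nearby estimates. Two runs on the same state may disagree, and an algorithm that has used the estimate can no longer erase it.

In 2013, Ta-Shma removed this ambiguity by rounding to a randomly shifted grid (Ta-Shma, 2013; see also Ambainis, 2010). For the result to hold on all states at once, the rounding boundaries must avoid all $n$ eigenvalues. The estimates then need precision about $\delta/n$, and the cost becomes $\widetilde O(n/\delta)$.

In Rall (2021), a continuity argument shows that no fixed circuit rounds every possible eigenvalue. That work introduces the *rounding promise*, which assumes gaps in the spectrum, and notes that a sufficiently dense spectrum defeats every random shift. Later thermalization algorithms assume the promise (Wocjan & Temme, 2023), work in subspaces where it holds (Rall et al., 2023), or avoid rounding altogether (Chen et al., 2023).

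Our question comes from the multi-Gibbs sampler of Anonymous (n.d.), which builds on Gao et al. (2023). Its pre-processing rounds all $n$ energies of a diagonal Hamiltonian consistently. Its appendix starts from a phase estimator whose cost is linear in the number of distinct eigenvalues, yet ends with a rounded oracle whose cost is logarithmic in $n$. How must the cost really depend on $n$?

Gibbs sampling also suggests the right notion of error. Suppose $\|\widetilde H-H\|\le\delta$. Then the two spectra agree within $\delta$, and the two Gibbs states are close at inverse temperatures $\beta\ll1/\delta$ (Poulin & Wocjan, 2009). Neither fact requires $\widetilde H$ to have the same eigenvectors as $H$. We therefore ask:

*How many queries to $H$ are needed to measure, projectively, the energy of some Hamiltonian that is $\delta$-close to $H$?*

### 1.1 OUR RESULT

We study two tasks. *Rounding* implements the energy measurement of a nearby $\widetilde H$ with spectrum in $\delta\mathbb Z$. *Cutting* implements only the reflection $\operatorname{sgn}(\widetilde H)$ for a nearby $\widetilde H$. Both may use a classical seed computed once in advance, and the bounds below include that pre-processing.

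**Theorem 1.1** (Informal version of Corollary 3.3). *Every Hamiltonian can be cut with $\widetilde O(\sqrt n/\delta)$ queries and rounded with $\widetilde O(\sqrt n/\delta^{1.5})$ queries.*

Dense spectra are the worst case for random shifts, but they are an easy case for our algorithm.

**Theorem 1.2** (Informal version of Corollary 3.4). *If the density of states is at least $\gamma$ throughout the spectral range, then rounding takes $\widetilde O(1/(\gamma\delta^2))$ queries and $\operatorname{poly}(\log n,1/\gamma,1/\delta)$ gates.*

Such a Hamiltonian is thus close to an efficiently implementable one that satisfies a rounding promise. The latter can also be simulated for any time $t$ with two calls to the rounding circuit, so it is exponentially fast-forwardable in the sense of Atia & Aharonov (2017).

**Theorem 1.3** (Informal version of Theorem 4.1). *Cutting and rounding require $\widetilde\Omega(\sqrt n/\delta)$ queries. If the result must commute with $H$, they require $\widetilde\Omega(n/\delta)$ queries. Both bounds hold for diagonal $H$.*

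So even for a list of numbers, a non-diagonal answer is quadratically cheaper than a diagonal one. Table 1 collects the bounds. For cutting they match in both parameters. For rounding, a factor $\delta^{-1/2}$ remains open.

Table 1: Query complexity of consistent energy estimation

| Approach | Task | Must commute with $H$ | Queries |
|---|---|---|---|
| Rall (2021) | Rounding, with promised gaps of width $\alpha\delta$ | Yes | $\widetilde O(1/(\alpha\delta))$ |
| Ta-Shma (2013) | Rounding | Yes | $\widetilde O(n/\delta)$ |
| This work | Cutting or rounding | Yes | $\widetilde\Omega(n/\delta)$ |
| This work | Cutting | No | $\widetilde\Theta(\sqrt n/\delta)$ |
| This work | Rounding | No | $\widetilde O(\sqrt n/\delta^{1.5})$, $\widetilde\Omega(\sqrt n/\delta)$ |
| This work | Rounding, density at least $\gamma$ | No | $\widetilde O(1/(\gamma\delta^2))$ |

### 1.2 MAIN TECHNIQUES

**Exact reflections from feedback.** A soft sign $T$ of $H$ is cheap to implement, but it fails to be a reflection on the $d$ eigenvectors near the threshold. Let $S=\sqrt{I-T^2}$. For any reflection $R_0$ with $R_0+T$ invertible,
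$$R=T+S(R_0+T)^{-1}S\tag{1}$$
is exactly a reflection, and it equals $T$ wherever $T=\pm1$. This is a classical feedback formula (Redheffer, 1960), and the transducers of Belovs et al. (2024) turn feedback loops into circuits. We show that for a random $R_0$ of roughly the right signature, the loop needs only $O(n/d)$ rounds.

**Tradeoff between sparse and dense thresholds.** A random shift costs $\widetilde O(d/\delta)$, while feedback costs $\widetilde O(n/(d\delta))$. The smaller is at most $\widetilde O(\sqrt n/\delta)$. Classical eigensolvers also perturb matrices at random to open gaps (Banks et al., 2020), but those gaps shrink polynomially with $n$. Ours have width $\Omega(\delta)$.

**An index obstruction.** Move one eigenvalue across the threshold while the seed stays fixed. Either the operator implemented by the circuit becomes singular on the way, or its signature stays the same. The first event can be typical only with $\widetilde\Omega(d/\delta)$ queries. In the second event, an index formula shows that the $d$ eigenvectors near the threshold detect a change in one of the other $n-d$ entries. That takes $\Omega(n/(d\delta))$ queries.

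## 2 PRELIMINARIES

### 2.1 NOTATIONS

The dimension $n\ge2$ is a power of two, logarithms are binary, and $\delta,\varepsilon\in(0,1/2)$. We write $\|\cdot\|_F$ for the Frobenius norm and $\sigma_{\min}$ for the least singular value. A *reflection* is a Hermitian unitary. The letters $C,c$ denote positive absolute constants that may change between uses. The symbols $\widetilde O,\widetilde\Omega,\widetilde\Theta$ hide polylogarithmic factors in $n$, $1/\delta$ and $1/\varepsilon$.

### 2.2 QUANTUM COMPUTATION

**Input Model.** The input is a unitary $U$ that block-encodes an $n\times n$ Hermitian matrix $H$, that is, $\langle0|U|0\rangle=H$. A query applies $U$ or $U^\dagger$, possibly controlled.

**Complexity Measure.** A *scheme* has two stages. The pre-processing makes $Q_0$ queries and outputs a classical seed $s$. The seed specifies a unitary circuit $\mathsf C_s$ with $Q$ queries, which may be reused. The *cost* is $Q_0+Q$.

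**Definition 2.1.** *A scheme is a $(\delta,\varepsilon)$-rounding scheme if, for every input, with probability at least $2/3$ over $s$ there is a Hermitian matrix with spectral decomposition $\widetilde H=\sum_{e\in\delta\mathbb Z}e\,\Pi_e$ such that $\|\widetilde H-H\|\le\delta$ and*
$$\Big\|\mathsf C_s|\psi\rangle|0\rangle|0\rangle-\sum_e\Pi_e|\psi\rangle|e\rangle|0\rangle\Big\|\le\varepsilon\quad\text{for all unit }|\psi\rangle.$$
*A $(\delta,\varepsilon)$-cutting scheme is defined in the same way, except that $\widetilde H$ is any invertible Hermitian matrix within $\delta$ of $H$, and the target state is $\operatorname{sgn}(\widetilde H)|\psi\rangle|0\rangle$. The scheme is commuting if $\widetilde H$, respectively $\operatorname{sgn}(\widetilde H)$, is also required to commute with $H$.*

A $(\delta,\varepsilon)$-rounding scheme gives a $(2\delta,2\varepsilon)$-cutting scheme of at most twice the cost: compute $e$, apply the phase $\operatorname{sgn}(e-\delta/2)$, and uncompute. This reduction preserves the commuting property.

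### 2.3 BASIC QUANTUM ALGORITHMS

**Lemma 2.1** (Sign function and simulation; Gilyén et al., 2019). *Let $\eta,\zeta\in(0,1/2]$. There is a function $\operatorname{sgn}_\eta:\mathbb R\to[-1,1]$, equal to $\operatorname{sgn}$ outside $(-\eta,\eta)$, with the following property. Given a block-encoding of $B/4$ with $B$ Hermitian, one can block-encode $\operatorname{sgn}_\eta(B)$ within error $\zeta$ with $O(\eta^{-1}\log(1/\zeta))$ uses. One can also implement $e^{iB}$ within error $\zeta$ with $O(\log(1/\zeta))$ uses.*

Inside $(-\eta,\eta)$, the function $\operatorname{sgn}_\eta$ is their polynomial approximation of the sign. Phase estimation of $e^{iH}$ with median amplification estimates eigenvalues within $\eta$, except with probability $\zeta$, using $\eta^{-1}\operatorname{polylog}(1/(\eta\zeta))$ queries.

**Lemma 2.2** (Multidimensional amplitude estimation; van Apeldoorn, 2021). *Given a unitary that prepares $\sum_{j=1}^k\sqrt{p_j}|j\rangle|\phi_j\rangle$ with unit vectors $|\phi_j\rangle$, one can estimate every $p_j$ within $\xi$, except with probability $\zeta$, with $O(\xi^{-1}\log(k/\zeta))$ uses.*

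**Lemma 2.3** (Unitary designs; Brandão et al., 2016). *There are random circuits $V$ on $\log n$ qubits, with $\operatorname{poly}(\log n,t,\log(1/\zeta))$ gates, that match within $\zeta$ the Haar average of every monomial of equal degree at most $t$ in the entries of $V$ and of $\overline V$.*

We run the subroutines of Lemma 2.1 and phase estimation with error $\zeta=(\varepsilon\delta/n)^C$, and store real numbers to that accuracy. A $\zeta$-approximate block-encoding of a unitary applies it, with clean ancillas, within $O(\sqrt\zeta)$. These errors total less than $\varepsilon$ and cost only logarithmic factors, so we analyze the ideal subroutines.

## 3 ROUNDING ALGORITHM

Let $\mathcal T\subseteq[-1,1]$ be a set of $L$ thresholds at mutual distance at least $\delta$. The *window* of $\tau\in\mathcal T$ is $I_\tau=[\tau-\delta/8,\tau+\delta/8]$, and $\mathcal V_\tau$ is the corresponding spectral subspace of $H$.

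**Definition 3.1.** *A reflection $R$ is a local cut at $\tau$ if $R\psi=\operatorname{sgn}(\lambda-\tau)\psi$ whenever $H\psi=\lambda\psi$ and $\lambda\notin I_\tau$.*

A local cut preserves $\mathcal V_\tau$. It therefore mixes only eigenvectors whose energies differ by at most $\delta/4$.

### 3.1 PRE-PROCESSING

Let $\eta=\delta/(32\log n)$ and $h_j=4j\eta$. Let $M(x)$ be the number of eigenvalues greater than $x$, with multiplicity. For an integer parameter $d\ge1$, we use estimates $\widehat M(x)\in[0,n]$ that should satisfy
$$M(x+\eta)-d\le\widehat M(x)\le M(x-\eta)+d.\tag{2}$$

---

**Algorithm 1** $\mathsf{RoundPre}(U,\mathcal T,d)$

1. Compute $\widehat M(\tau\pm h_j)$ for all $\tau\in\mathcal T$ and $1\le j\le\log n$.
2. For each $\tau$, put $\widehat N_j=\widehat M(\tau-h_j)-\widehat M(\tau+h_j)$.
   - If $\widehat N_1<8d$, call $\tau$ *sparse* and draw $b_\tau$ uniformly from $[\tau-\eta,\tau+\eta]$.
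   - Otherwise call $\tau$ *dense*. Take the least $j$ with $\widehat N_{j+1}\le2\widehat N_j$, and set
$$a_\tau=h_j+2\eta,\qquad r_\tau=\big\lfloor(\widehat M(\tau-h_j)+\widehat M(\tau+h_j))/2\big\rfloor.$$
3. Draw a Haar-random $n\times n$ unitary $V$. Output $V$ and all the $b_\tau,a_\tau,r_\tau$.

---

For a dense threshold, define
$$\vartheta_\tau(x)=\tfrac\pi4\big(\operatorname{sgn}_\eta(x-\tau-a_\tau)+\operatorname{sgn}_\eta(x-\tau+a_\tau)\big),$$
and put $T_\tau=\sin\vartheta_\tau(H)$ and $S_\tau=\cos\vartheta_\tau(H)$. Thus $T_\tau$ is a soft sign that vanishes on a plateau around $\tau$.

**Definition 3.2.** *A Hermitian contraction $T$ and an integer $r$ have slack $m$ if $T$ has at most $r-m$ positive eigenvalues, at most $n-r-m$ negative eigenvalues, and at most $12m$ eigenvalues in $(-1,1)$.*

**Theorem 3.1.** *Algorithm 1 uses $\widetilde O((1+n/d)/\delta)$ queries. Put $g=\eta/(10\min\{10dL,n\})$. With probability at least $4/5$, both of the following hold.*

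- *For each sparse $\tau$, no eigenvalue of $H$ lies within $g$ of $b_\tau$.*
- *For each dense $\tau$, the pair $(T_\tau,r_\tau)$ has slack $m$ for some $m\ge d$, and $T_\tau=\operatorname{sgn}(H-\tau)$ on $\mathcal V_\tau^\perp$.*

### 3.2 CUTTING AND ROUNDING

Fix a dense threshold and drop the subscript $\tau$. Define
$$R_0=V\begin{pmatrix}I_r&0\\0&-I_{n-r}\end{pmatrix}V^\dagger,\qquad F=\begin{pmatrix}I&0\\0&R_0\end{pmatrix}\begin{pmatrix}T&S\\S&-T\end{pmatrix}.\tag{3}$$
View $\mathbb C^{K+1}\otimes\mathbb C^n$ as a direct sum of slots $0,\dots,K$. Let $F_k$ apply the unitary $F$ to the pair (slot $k$, slot $0$) and fix the other slots. With the isometry $\iota v=K^{-1/2}\sum_{k=1}^K|k\rangle v$, put
$$X=\iota^\dagger F_K\cdots F_1\,\iota.\tag{4}$$

---

**Algorithm 2** $\mathsf{Cut}(U,\tau)$

1. If $\tau$ is sparse, apply $\operatorname{sgn}_g(H-b_\tau)$.
2. If $\tau$ is dense, block-encode $X$ by (4) with $K=\lceil Cn/d\rceil$, and apply $\operatorname{sgn}_{1/2}(X)$.

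---

**Theorem 3.2.** *Let $d\ge C\log(nL)$. With probability at least $2/3$ over the seed, Algorithm 2 implements a local cut at every $\tau\in\mathcal T$. It uses $\widetilde O(\min\{dL,n\}/\delta)$ queries at a sparse threshold and $\widetilde O(n/(d\delta))$ at a dense one.*

**Corollary 3.3.** *There is a $(\delta,\varepsilon)$-cutting scheme of cost $\widetilde O(\sqrt n/\delta)$, and a $(\delta,\varepsilon)$-rounding scheme of cost $\widetilde O(\sqrt n/\delta^{1.5})$.*

These bounds count queries, not gates. Taking $d\ge n$ makes every threshold sparse and recovers Ta-Shma's commuting scheme of cost $\widetilde O(n/\delta)$.

**Corollary 3.4.** *Suppose the spectrum of $H$ lies in a known interval $J\subseteq[-1,1]$ of length at least $2\delta$. Suppose also that every subinterval of $J$ of length $\eta$ contains at least $\gamma\eta n$ eigenvalues, for a known $\gamma>0$. On such inputs there is a $(\delta,\varepsilon)$-rounding scheme of cost $\widetilde O(1/(\gamma\delta^2))$. Its gate count is polynomial in $1/\gamma$, $1/\delta$, $\log(1/\varepsilon)$ and the number of qubits of $U$.*

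Appendices A–C contain the proofs.

## 4 LOWER BOUNDS

### 4.1 OPTIMALITY

**Theorem 4.1.** *Let $\delta,\varepsilon\le1/8$ and let $n$ be sufficiently large. Every $(\delta,\varepsilon)$-cutting scheme has cost $\Omega(\sqrt n/(\delta\log n))$. Every commuting one has cost $\Omega(n/(\delta\log^2n))$. If $Q_0=0$, both bounds hold without the logarithms. These statements hold even if the scheme is correct only on diagonal Hamiltonians.*

The proof is in Appendix D. By Section 2.2, the same bounds hold for rounding when $\delta,\varepsilon\le1/16$. They concern the model of Definition 2.1, in which the seed is classical and the circuit must be correct on all states.

### 4.2 APPLICATION: CONSISTENT AMPLITUDE ESTIMATION

For $u\in[0,\beta]^n$, consider the amplitude-encoding given by the rotations
$$|i\rangle|0\rangle\mapsto|i\rangle\big(\sqrt{u_i/\beta}\,|0\rangle+\sqrt{1-u_i/\beta}\,|1\rangle\big).$$

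**Corollary 4.2.** *Let $\beta\ge32$. Suppose that for every $u$, with probability at least $2/3$, a randomly chosen circuit implements $|i\rangle|0\rangle\mapsto|i\rangle|\widetilde u_i\rangle$ within $1/16$ in operator norm, for some $\widetilde u$ with $\|\widetilde u-u\|_\infty\le1$. Then it makes $\Omega(n\beta)$ queries.*

In particular, the rounded oracle in Appendix B of Anonymous (n.d.), of cost $O(\beta\log n)$ at constant error, cannot exist as described. Taking medians makes each estimate accurate, but does not make it unique. We use no result of that paper.

## A THE FEEDBACK REFLECTION

We use two standard bounds for an $m\times k$ matrix of independent standard complex Gaussians. If $k\le12m$, its norm is at most $C\sqrt m$. If $k\le c_0m$ for a small constant $c_0$, its least singular value is at least $\sqrt m/2$. Each bound fails with probability at most $Ce^{-cm}$. Both follow from the net argument of Vershynin (2010, Theorem 5.39), which works unchanged over $\mathbb C$.

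**Lemma A.1.** *Let $E_1\perp E_2$ be subspaces of $\mathbb C^n$ with $\dim E_1\le r-m$ and $\dim E_2\le12m$. Let $\Pi$ be a Haar-random projector of rank $r$. Except with probability $Cne^{-cm}$, every $u=u_1+u_2\in E_1\oplus E_2$ with $\Pi u=0$ satisfies*
$$\|u\|^2\le C(n/m)\|u_2\|^2.$$

*Proof.* We may assume $c_0m\ge1$, since otherwise the probability bound is vacuous. Realize $\ker\Pi$ as the kernel of an $r\times n$ Gaussian matrix $G$, written in an orthonormal basis adapted to $E_1$ and $E_2$. Split the basis of $E_1$ into $O(n/m)$ groups of size at most $c_0m$.

Fix a group $B$. Let $G_B$ and $G_2$ consist of the columns belonging to $B$ and to $E_2$. The other columns belonging to $E_1$ span at most $r-m$ dimensions. So there is a matrix $Z$ with $m$ orthonormal rows that annihilates those columns and depends only on them. Conditioned on $Z$, the matrices $ZG_B$ and $ZG_2$ are Gaussian.

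If $Gu=0$, then $ZG_Bu_B=-ZG_2u_2$. The two Gaussian bounds give $\|u_B\|\le C\|u_2\|$. Take a union bound over the groups and sum the squares. $\square$

**Lemma A.2.** *Let $(T,r)$ have slack $m$, let $S=\sqrt{I-T^2}$, and let $R_0$ be as in (3). Except with probability $Cne^{-cm}$, the matrix $R_0+T$ is invertible, the matrix $R$ in (1) is a reflection, and*
$$\|(R_0+T)^{-1}S\|^2\le Cn/m.$$

*Proof.* Write $R_0=2\Pi-I$. Apply Lemma A.1 to $\Pi$ with the spectral subspaces $E_1=\{T>0\}$ and $E_2=\{-1<T\le0\}$. Apply it also to $I-\Pi$ with $\{T<0\}$ and $\{0\le T<1\}$. Assume both conclusions.

Suppose $(R_0+T)w=Sv$. Then $R_0(Sv-Tw)=w$, so
$$F(v\oplus w)=(Tv+Sw)\oplus w.\tag{5}$$
Since $F$ is unitary, $\|Tv+Sw\|=\|v\|$. Hence $\|Sw\|\le2\|v\|$.

Put $u=(I+T)w-Sv$ and $u'=(I-T)w+Sv$. Applying $\Pi$ and $I-\Pi$ to the equation for $w$ gives $\Pi u=0$ and $(I-\Pi)u'=0$.

The vector $u$ has no component in $\{T=-1\}$, so it lies in $E_1\oplus E_2$. For $-1<t\le0$ we have $1+t\le\sqrt{1-t^2}$, and therefore
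$$\|u_2\|\le\|Sw\|+\|v\|\le3\|v\|.$$
Lemma A.1 gives $\|u\|^2\le C(n/m)\|v\|^2$. The symmetric argument gives the same bound for $u'$. Since $2w=u+u'$, we obtain $\|w\|^2\le C(n/m)\|v\|^2$.

Taking $v=0$ proves invertibility, and general $v$ gives the norm bound. Finally, $Rv=Tv+Sw$ has the same norm as $v$, and $R$ is Hermitian. So $R$ is a reflection. $\square$

The first half of the next proof is the transducer simulation of Belovs et al. (2024, Theorem 3.2).

**Lemma A.3.** *For every $V$, the matrix $X$ in (4) is a Hermitian contraction that agrees with $T$ on $\ker S$. On the event of Lemma A.2, if $K\ge Cn/m$, then $\sigma_{\min}(X)\ge3/4$.*

*Proof.* On that event, let $w=(R_0+T)^{-1}Sv$. Applying (5) to each slot in turn gives
$$F_K\cdots F_1\big(\iota v+K^{-1/2}|0\rangle w\big)=\iota Rv+K^{-1/2}|0\rangle w.$$
Apply $\iota^\dagger$, which annihilates slot $0$. This yields $\|Xv-Rv\|\le\|w\|/\sqrt K\le\|v\|/4$, so $\sigma_{\min}(X)\ge3/4$.

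For arbitrary $V$, consider the block of $F_K\cdots F_1$ from slot $k\ge1$ to slot $k'\ge1$. It is $0$ if $k'<k$, it is $T$ if $k'=k$, and it is $S(-R_0T)^{k'-k-1}R_0S$ if $k'>k$. Thus
$$X=T+\sum_{j=0}^{K-2}\frac{K-1-j}{K}\,S(-R_0T)^jR_0S.\tag{6}$$
Every term is Hermitian, and the sum vanishes on $\ker S$. By (4), $X$ is a contraction. $\square$

## B PROOF OF THE PRE-PROCESSING ALGORITHM

*Proof of Theorem 3.1.* **Counting.** Run phase estimation with precision $\eta$ on half of a maximally entangled state, and call the estimate $\widehat\lambda$. Then $n\Pr[\widehat\lambda>x]$ satisfies (2) with $d/2$ in place of $d$.

The points $\tau\pm h_j$ divide the line into $k=O(L\log n)$ intervals. Each required event $\{\widehat\lambda>x\}$ is a disjoint union of $O(\log k)$ dyadic groups of these intervals. Apply Lemma 2.2 once at each dyadic scale, with $\xi=c\min\{1,d/n\}/\log k$, and clip the results to $[0,n]$. With probability at least $9/10$, this gives (2) at all required points, using $\widetilde O((1+n/d)/\delta)$ queries.

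Assume (2) from now on. It implies
$$\#\{\lambda:|\lambda-\tau|<h_j-\eta\}\le\widehat N_j+2d.\tag{7}$$

**Sparse thresholds.** By (7), fewer than $10d$ eigenvalues are at distance less than $3\eta$ from a sparse $\tau$. Over all sparse thresholds there are at most $\min\{10dL,n\}$ such eigenvalues. Each lies within $g$ of the corresponding $b_\tau$ with probability at most $g/\eta$, and no other eigenvalue can. So the first claim fails with probability at most $1/10$.

**Dense thresholds.** Until the chosen index $j$ is reached, $\widehat N$ more than doubles at each step. Since $\widehat N_1\ge8d$ and all values are at most $n$, the index exists, $j\le\log n-2$, and $\widehat N_j\ge8d$.

For $|x-\tau|\ge h_{j+1}-\eta$ we have $\vartheta_\tau(x)=\frac\pi2\operatorname{sgn}(x-\tau)$. As $h_{j+1}\le\delta/8$, this proves the claim about $\mathcal V_\tau^\perp$. Put $m=\lceil\widehat N_j/4\rceil\ge d$. By (7), the number of eigenvalues of $T_\tau$ in $(-1,1)$ is at most
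$$\widehat N_{j+1}+2d\le3\widehat N_j\le12m.$$

Let $n_+$ and $n_-$ count the positive and negative eigenvalues of $T_\tau$. We have $\vartheta_\tau(x)\le0$ for $x\le\tau+h_j+\eta$, and $\vartheta_\tau(x)\ge0$ for $x\ge\tau-h_j-\eta$. So (2) gives
$$n_+\le\widehat M(\tau+h_j)+d,\qquad n-n_-\ge\widehat M(\tau-h_j)-d.$$
The integers $r_\tau-n_+$ and $n-n_--r_\tau$ are therefore at least $\widehat N_j/2-d-1\ge\widehat N_j/4$. Hence both are at least $m$. $\square$

## C PROOF OF THE MAIN THEOREM

*Proof of Theorem 3.2.* Assume the conclusions of Theorem 3.1, which do not depend on $V$.

At a sparse threshold, $\operatorname{sgn}_g(H-b_\tau)=\operatorname{sgn}(H-b_\tau)$. This is a local cut, and it costs $\widetilde O(1/g)$ queries.

By a union bound, Lemma A.2 holds at all dense thresholds except with probability $CLne^{-cd}\le1/10$. Lemma A.3 then shows that $\operatorname{sgn}_{1/2}(X)=\operatorname{sgn}(X)$ is a reflection. On $\mathcal V_\tau^\perp$ we have $S=0$, so $X=T=\operatorname{sgn}(H-\tau)$ there. Hence $\operatorname{sgn}(X)$ is a local cut.

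In terms of Pauli matrices, the second factor of $F$ equals $(\sigma_x\otimes I)\exp(-i\sigma_y\otimes\vartheta_\tau(H))$. By Lemma 2.1, each $F_k$ therefore costs $\widetilde O(1/\eta)$ queries. The total is $\widetilde O(K/\eta)=\widetilde O(n/(d\delta))$. The success probability is at least $4/5-1/10>2/3$. $\square$

**Lemma C.1.** *Let $\mathcal T$ consist of consecutive points of $(\mathbb Z+\frac12)\delta$, with every eigenvalue within $9\delta/8$ of $\mathcal T$. Suppose that each $\tau\in\mathcal T$ has a local cut $R_\tau$ costing at most $Q$ queries. Then a rounding circuit as in Definition 2.1 costs $O(Q)+\widetilde O(1/\delta)$ queries.*

*Proof.* On $\mathcal V_\tau$, let $\widetilde H=\tau+\frac\delta2R_\tau$. On an eigenvector whose eigenvalue $\lambda$ lies outside all windows, let $\widetilde H$ act as
$$e(\lambda)=\tau+\tfrac\delta2\operatorname{sgn}(\lambda-\tau),$$
where $\tau$ is a threshold adjacent to $\lambda$. If there are two adjacent thresholds, they give the same value. Then $\widetilde H$ has spectrum in $\delta\mathbb Z$, and $\|\widetilde H-H\|\le5\delta/8$.

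Let the unitary $D$ run phase estimation with precision $\delta/8$, copy out the threshold nearest to the estimate, and undo the phase estimation. The rounding circuit has three steps.

1. Apply $D$.
2. Controlled on the copied $\tau$, compute the eigenvalue $\pm1$ of $R_\tau$ by a Hadamard test, write $\tau\pm\delta/2$ to the output, and undo the test.
3. Apply $D^\dagger$.

The circuits for different $\tau$ share their queries, so step 2 costs $O(Q)$.

On $\mathcal V_\tau$, the unitary $D$ writes $\tau$ with certainty and leaves no garbage. Step 2 keeps the system in $\mathcal V_\tau$, so step 3 erases $\tau$.

On an eigenvector outside the windows, every copied threshold is adjacent to $\lambda$. In every branch, step 2 writes $e(\lambda)$ and changes nothing else. Step 3 then undoes step 1. The claim follows by linearity. $\square$

*Proof of Corollary 3.3.* Take $d=\lceil\sqrt{n/L}+C\log(nL)\rceil$. Then $n/d\le\sqrt{nL}$ and $\min\{dL,n\}=\widetilde O(\sqrt{nL})$. So both stages cost $\widetilde O(\sqrt{nL}/\delta)$.

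For cutting, take $\mathcal T=\{0\}$. A local cut $R$ at $0$ equals $\operatorname{sgn}(\widetilde H)$, where $\widetilde H$ is $\frac\delta8R$ on $\mathcal V_0$ and $H$ on its complement. Moreover, $\|\widetilde H-H\|\le\delta/4$.

For rounding, take $\mathcal T=(\mathbb Z+\frac12)\delta\cap[-1,1]$, so that $L=O(1/\delta)$, and apply Lemma C.1. $\square$

*Proof of Corollary 3.4.* Use the points of $(\mathbb Z+\frac12)\delta$ whose windows lie in $J$. They satisfy the hypothesis of Lemma C.1. Put $d=\lfloor\gamma\eta n/10\rfloor$.

If $d<C\log(nL)$, then $n=\widetilde O(1/(\gamma\delta))$, and the commuting scheme already has the stated complexity. Otherwise, (7) gives $\widehat N_1\ge8d$ at every threshold whenever (2) holds. All thresholds are then dense, and we abort if one is declared sparse. The cost is $\widetilde O(n/(d\delta))=\widetilde O(1/(\gamma\delta^2))$.

Every step is gate-efficient except for $V$, which we now replace. Algorithm 2 needs only $\sigma_{\min}(X)\ge1/2$, that is, $\|I-X^2\|\le3/4$. We always have $0\preceq I-X^2\preceq I$. Under the Haar measure, Lemma A.3 gives
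$$\mathbb E\operatorname{tr}(I-X^2)^p\le n\big(2^{-p}+Cne^{-cd}\big).$$

By (6), this trace is a sum of monomials of equal degree at most $2Kp$ in $V$ and $\overline V$. The absolute values of their coefficients sum to at most $n^{O(Kp)}$. By Lemma 2.3, a random circuit with $\operatorname{poly}(\log n,K,p)$ gates changes the expectation by at most $2^{-p}$. For that circuit, Markov's inequality gives
$$\Pr\big[\|I-X^2\|>3/4\big]\le(4/3)^p\,n\big(2^{1-p}+Cne^{-cd}\big).$$
This is at most $1/(10L)$ for a suitable $p=O(\log(nL))$, provided the constant in $d\ge C\log(nL)$ is large enough. A union bound over the thresholds completes the proof. $\square$

## D PROOF OF THE LOWER BOUNDS

**The inputs.** Put $\omega=4\delta\le1/2$. For $z\in[-1,1]^n$, let
$$T=\operatorname{diag}(z),\qquad S=\sqrt{I-T^2},\qquad H=\omega T.$$
The oracle is $\bigoplus_i o(z_i)$, where $o(t)=\omega t\,\sigma_z+\sqrt{1-\omega^2t^2}\,\sigma_x$. We use only its block-diagonal form and the bound
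$$\|o(t)-o(t')\|\le2\omega|t-t'|.\tag{8}$$
Controlled and inverse queries have the same two properties. Let $P_x$ project the query register onto index $x$.

Fix $1\le d\le n/2$. Draw the coordinates of $z$ independently. With probability $d/n$ a coordinate is *free*, meaning uniform in $(-1,1)$. Otherwise it is a uniform sign. Draw an index $x$ uniformly, and let $z^t$ be $z$ with coordinate $x$ replaced by $t$. Write $z^\pm=z^{\pm1}$. For nonnegative functions $f_x$, independence gives
$$\mathbb E_{x,z}\int_{-1}^1f_x(z^t)\,dt=\frac2d\,\mathbb E_z\sum_{x\text{ free}}f_x(z),\tag{9}$$
$$\mathbb E_{x,z}\big[f_x(z^+)+f_x(z^-)\big]\le\frac4n\,\mathbb E_z\sum_xf_x(z).\tag{10}$$

Let $\pi_s(z)$ be the probability of seed $s$ on input $z$, and put $\pi_s^*=\min_t\pi_s(z^t)$. The first lemma lets us keep the seed fixed along the whole segment from $z^-$ to $z^+$.

**Lemma D.1.** *If $\omega Q_0\le n$, then $\mathbb E_{x,z}\sum_s\pi_s^*\ge1-C\sqrt{\omega Q_0/d}\,\log n$.*

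*Proof.* Defer the measurements of the pre-processing. Write its final state on input $z^t$ as $\psi(t)=\sum_s|s\rangle\psi_s(t)$. Let $q_x(z)$ be the sum, over its queries on input $z$, of the squared norm of the queried state under $P_x$. Then $\sum_xq_x(z)\le Q_0$.

We argue as in Ambainis (2002). By (8), one query changes the inner product of the states $\phi,\phi'$ for $z^t,z^{t'}$ by at most $2\omega|t-t'|\,\|P_x\phi\|\,\|P_x\phi'\|$. Hence
$$\|\psi(t)-\psi(t')\|^2\le2\omega|t-t'|\big(q_x(z^t)+q_x(z^{t'})\big).\tag{11}$$
We also have the Lipschitz bound $\|\psi(t)-\psi(t')\|\le2\omega Q_0|t-t'|$.

We now apply dyadic chaining in the norm
$$\|\phi\|_*^2=\mathbb E_{x,z}\sum_s\sup_t\|\phi_s(t)\|^2.$$
Split $[-1,1]$ into $2^l$ equal intervals, and let $\psi^{(l)}$ equal the average of $\psi$ on each. On such an interval $J$, the difference $\psi^{(l+1)}-\psi^{(l)}$ takes two values $\pm\Delta_J$. Averaging does not increase variance, so
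$$\|\Delta_J\|^2\le\tfrac12\,\mathbb E_{t,t'\in J}\|\psi(t)-\psi(t')\|^2\le\min\Big\{2\omega\int_Jq_x(z^t)\,dt,\ 2\omega^2Q_0^2|J|^2\Big\}.$$
Bound the supremum over $t$ by the sum over $J$, and use (9). This gives
$$\|\psi^{(l+1)}-\psi^{(l)}\|_*^2\le\min\{4\omega Q_0/d,\ 8\omega^2Q_0^2\,2^{-l}\}.$$
Use the first bound for $l\le2\log n$ and the second for larger $l$. Since $\omega Q_0d\le n^2$, we obtain
$$\kappa:=\|\psi-\psi^{(0)}\|_*\le C\sqrt{\omega Q_0/d}\,\log n.$$

Finally, $\|\psi_s(1)\|\le\sqrt{\pi_s^*}+2\sup_t\|\psi_s(t)-\psi_s^{(0)}\|$. The triangle inequality gives $1\le(\mathbb E\sum_s\pi_s^*)^{1/2}+2\kappa$, so $\mathbb E\sum_s\pi_s^*\ge1-4\kappa$. $\square$

**The index formula.** Let $A=A_s(z)$ be the Hermitian part of $\langle0|\mathsf C_s|0\rangle$. Call $s$ *good at $z$* if the guarantee of Definition 2.1 holds. In that case $\|A-\operatorname{sgn}\widetilde H\|\le1/8$. So $\sigma_{\min}(A)\ge7/8$, and $R:=\operatorname{sgn}A$ is within $1/4$ of $\operatorname{sgn}\widetilde H$.

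All singular values of $\operatorname{sgn}\widetilde H+\widetilde H/\omega$ are at least $1$, and $\|\widetilde H/\omega-T\|\le1/4$. Therefore $\operatorname{sgn}\widetilde H+T$ is invertible, and $Y:=(R+T)^{-1}$ exists with $\|Y\|\le2$.

Multiply the identity $(R-T)(R+T)+(R+T)(R-T)=2S^2$ by $Y$ and take traces:
$$\operatorname{tr}R-\operatorname{tr}T=\operatorname{tr}(SYS)=:\chi_s(z).\tag{12}$$
This is a variant of the index of a pair of projections (Avron et al., 1994). The trace on the right runs only over the free coordinates, which makes it insensitive to a typical sign flip.

**Lemma D.2.** *There are functions $\mu_{x,s}\ge0$ with $\sum_x\mu_{x,s}(z)\le4(1+4\omega Q)\operatorname{tr}S^2$ such that, whenever $s$ is good at both $z^+$ and $z^-$,*
$$|\chi_s(z^+)-\chi_s(z^-)|\le\mu_{x,s}(z^+)+\mu_{x,s}(z^-).$$

*Proof.* Superscripts $\pm$ denote values at $z^\pm$. Given $\phi\in\mathbb C^n$ and an input $z$, run $\mathsf C_s$ on $\phi|0\rangle$ and sum the squared norms under $P_x$ at its queries. Do the same for $\mathsf C_s^\dagger$. Write the average of the two sums as $\langle\phi,W_x(z)\phi\rangle$. Then $W_x\succeq0$ and $\sum_xW_x\preceq QI$.

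Telescope $\mathsf C_s^+-\mathsf C_s^-$ over the queries, as in Bennett et al. (1997), with $z^+$ to the left of the changed query and $z^-$ to its right. Do the same for the adjoint. Each difference of queries is supported on $P_x$ and has norm at most $4\omega$. The inequality $ab\le(a^2+b^2)/2$ then gives
$$|\langle\phi,(A^+-A^-)\phi'\rangle|\le2\omega\big(\langle\phi,W_x^+\phi\rangle+\langle\phi',W_x^-\phi'\rangle\big).\tag{13}$$

The matrix $S$ is the same at both endpoints, and $T^+-T^-=2|x\rangle\langle x|$. So
$$\chi_s(z^-)-\chi_s(z^+)=\operatorname{tr}\big[SY^+\big(2|x\rangle\langle x|+R^+-R^-\big)Y^-S\big].$$
The principal-value formula $\operatorname{sgn}a=\frac1\pi\int_{\mathbb R}(a+iy)^{-1}dy$ gives
$$R^+-R^-=-\frac1\pi\int_{\mathbb R}(A^++iy)^{-1}(A^+-A^-)(A^-+iy)^{-1}\,dy.$$

Substitute this expression, expand the trace in the standard basis, and apply (13) to each term. Bound the contribution of $2|x\rangle\langle x|$ by Cauchy–Schwarz. This proves the claimed inequality with
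$$\mu_{x,s}(z)=\|\langle x|YS\|^2+\frac{2\omega}\pi\int_{\mathbb R}\big\|W_x^{1/2}(A+iy)^{-1}YS\big\|_F^2\,dy.$$
Set $\mu_{x,s}(z)=0$ when $s$ is not good at $z$.

To bound the sum over $x$, use $\|YS\|_F^2\le4\operatorname{tr}S^2$ and $\|(A+iy)^{-1}\|^2\le(1/4+y^2)^{-1}$. The last function has integral $2\pi$. $\square$

*Proof of Theorem 4.1.* We may assume $\omega Q_0\le n$. Give the triple $(x,z,s)$ weight $\pi_s^*$ relative to the distribution of $(x,z)$. Since $\pi_s^*\le\pi_s(z^\pm)$, the triples in which $s$ is not good at a given endpoint have weight at most $1/3$. By Lemma D.1, the triples that are good at both endpoints have weight at least
$$\tfrac13-C\sqrt{\omega Q_0/d}\,\log n.$$
Put $\Gamma_s(z)=\sigma_{\min}(A_s(z))$. We divide these triples into two cases.

**Case 1: $\Gamma_s(z^t)=0$ for some $t$.** Since $\Gamma_s\ge7/8$ at both endpoints, we have $\int_{-1}^1|\partial_x\Gamma_s(z^t)|\,dt\ge1$.

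By (8), $\Gamma_s$ is $2\omega Q$-Lipschitz in the $\ell_\infty$ norm. Rademacher's theorem, applied on each face of the cube, gives $\sum_{x\text{ free}}|\partial_x\Gamma_s(z)|\le2\omega Q$ almost surely. Use $\pi_s^*\le\pi_s(z^t)$ and apply (9) to $f_x=\sum_s\pi_s|\partial_x\Gamma_s|$. This case has weight at most $4\omega Q/d$.

**Case 2: $A_s(z^t)$ is invertible for all $t$.** By continuity, $\operatorname{tr}R^+=\operatorname{tr}R^-$. Since $\operatorname{tr}T^+-\operatorname{tr}T^-=2$, equation (12) and Lemma D.2 give
$$\mu_{x,s}(z^+)+\mu_{x,s}(z^-)\ge2.$$
Apply (10) to $f_x=\sum_s\pi_s\mu_{x,s}$, and note that $\mathbb E\operatorname{tr}S^2\le d$. This case has weight at most $8d(1+4\omega Q)/n$.

Adding the two cases yields
$$\frac13\le C\sqrt{\frac{\omega Q_0}{d}}\,\log n+\frac{4\omega Q}{d}+\frac{8d(1+4\omega Q)}{n}.\tag{14}$$
With $d=\sqrt n\log n$, this forces $\omega(Q_0+Q)=\Omega(\sqrt n/\log n)$. If $Q_0=0$, the choice $d=\sqrt n$ forces $\omega Q=\Omega(\sqrt n)$.

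**Commuting schemes.** At a good input, $\operatorname{sgn}\widetilde H$ commutes with $T$, and $\operatorname{sgn}\widetilde H+T$ is invertible. Hence $\operatorname{sgn}\widetilde H=\pm I$ on the eigenspace $\{T=\pm1\}$. The free coordinates are almost surely distinct, so $\operatorname{sgn}\widetilde H$ is diagonal.

Now redefine $\Gamma_s(z)=\min_i|A_s(z)_{ii}|$. This function has the same Lipschitz bound, and it is at least $7/8$ at good endpoints. The entry $A_s(z^t)_{xx}$ changes sign between two good endpoints. So almost every triple under consideration falls into Case 1, and (14) holds without its last term.

Taking $d=n/2$ gives $\omega(Q_0+Q)=\Omega(n/\log^2n)$, and $\omega Q=\Omega(n)$ if $Q_0=0$. Since $\omega=4\delta$, all the claims follow. $\square$

*Proof of Corollary 4.2.* Let $\delta=4/\beta\le1/8$, $\omega=4\delta$, and $u_i=\beta(1+\omega z_i)/2$. The rotation for index $i$ has angle $\frac12\arccos(\omega z_i)$. The oracle therefore satisfies (8), and the proof of Theorem 4.1 applies to it.

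The matrix $\operatorname{diag}(2\widetilde u/\beta-1)$ is within $\delta/2$ of $H=\omega\operatorname{diag}(z)$. Replace its zero diagonal entries by $\delta/2$, and call the result $\widetilde H$. Two uses of the given circuit implement $\operatorname{sgn}(\widetilde H)$ within $1/8$. On these inputs we thus have a commuting $(\delta,1/8)$-cutting scheme with $Q_0=0$. It needs $\Omega(n/\delta)=\Omega(n\beta)$ queries. $\square$
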